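# Full Fine-Tuning Is a Small Neural Tweaker: Tight Bounds for Weight-aware Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient fine-tuning stores a task-specific update in a small number of parameters. LoRA does this without reading the frozen weights, whereas a *neural tweaker* computes the update from them. We determine how much reading the weights saves. Consider a residual model with $L$ blocks of $n$ neurons, each neuron having $d$ parameters, fine-tuned by gradient descent for time $T$ with bounded forward and backward signals. We prove that one ReLU tweaker with $O(e^{CT}\varepsilon^{-2})$ hidden units, shared by all blocks, reproduces the full update within error $\varepsilon$. This size does not depend on the width, the depth or the amount of data. For fixed $T$ it amounts to $\tilde O(d/\varepsilon^2)$ bits, which is optimal among all adapters. In contrast, every adapter that is affine in the frozen weights needs $\Omega(Ln/\varepsilon^2)$ bits in the worst case. Tweakers with one hidden layer also have a size independent of the model. Their worst-case size is $\varepsilon^{-p(T)}$, where $p(T)=2$ for short runs and $p(T)=e^{\Theta(T)}$ for long runs.

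## 1 Introduction

Large pre-trained models are usually adapted by further gradient descent, and keeping a full set of weights for each task is expensive. Parameter-efficient fine-tuning (PEFT) keeps a short description of the change instead. In LoRA (Hu et al., 2022) this description is a low-rank product $AB$. The factor $A$ has one row per neuron, so the description grows with both the width and the depth of the model.

Zhong et al. (2024) proposed PEANuT, which uses the update $\sigma(W^0\Theta_1)\Theta_2$, computed from the pre-trained matrix $W^0$. Their thesis is that the fine-tuning update is a function of $W^0$, and that an adapter which ignores this is inherently wasteful. Their experiments indicate that weight-awareness and nonlinearity work best together, and that deeper tweakers do better.

Their theory compares tweakers with LoRA, and leaves this thesis open. One result matches LoRA's loss when the loss is invariant under projection onto the column space of $W^0$. The other uses Kronecker's theorem to show that sine tweakers are dense among low-rank updates, with no control on the size of the parameters. Neither shows that a fine-tuning update is a *simple* function of $W^0$, or that other adapters must store more information.

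We prove both statements, with matching bounds. Our contributions are the following.

- **A barrier for affine adapters.** For a model with $N=Ln$ neurons, every adapter affine in $W^0$ needs $\Omega(N/\varepsilon^2)$ bits. LoRA attains this up to logarithms (Theorem 3.1 and Section 4).
- **Tweakers remove the barrier optimally.** One deep tweaker reproduces full fine-tuning of all blocks with $\tilde O(d/\varepsilon^2)$ bits, and no adapter does better. Weight-awareness therefore saves a factor $Ln/d$, up to logarithms (Theorem 3.2 and Proposition 3.3).
- **The role of tweaker depth.** One hidden layer suffices, with a size polynomial in $1/\varepsilon$ and independent of $L$, $n$ and $d$. The best exponent is $2$ for short runs and $e^{\Theta(T)}$ for long runs, while deep tweakers keep the exponent $2$ (Theorems 3.4 and 3.5).

## 2 Related Work

*Reparameterized PEFT.* VeRA (Kopiczko et al., 2024) and FourierFT (Gao et al., 2024) shrink LoRA by using fixed bases. TinyLoRA (Morris et al., 2026) uses the singular vectors of the frozen weights and shares a few parameters across layers. Zeng and Lee (2024) bound the rank that LoRA needs to represent a target network. David et al. (2026) treat the frozen model as side information and measure the rates achieved by particular codecs. We prove optimal rates for a problem of this kind.

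*Weights as inputs.* In mean-field theory, training transports the initial neurons along a flow (Chizat and Bach, 2018; Mei et al., 2019). Ji et al. (2020) approximate functions by transporting random weights, and Chizat (2025) identifies $Ln$ as the effective width of a residual network. We adopt this viewpoint and study the complexity of the transport map itself, for arbitrary pre-trained weights. Weight-space networks have qualitative expressivity guarantees (Navon et al., 2023; Dayan et al., 2026). Wang et al. (2026) compress the function computed by a wide network, with a rate whose exponent is the input dimension. Our exponents do not depend on the dimension.

*Approximation and simulation.* We use the Fourier sampling method of Maurey and Barron (Barron, 1993), in the ReLU form of Klusowski and Barron (2018). Sampling a flow to obtain a residual network follows E et al. (2022). The one-hidden-layer upper bound combines voting models on branching trees (Etheridge et al., 2017; An et al., 2022) with the coin simulations of Nacu and Peres (2005). Its converse uses the classical correlation bound for the inner product function (Hajnal et al., 1993). Earlier depth separations, in the dimension or in the accuracy, include Eldan and Shamir (2016) and Safran et al. (2019). Here the hard function is produced by gradient descent, and the exponent is bounded from both sides.

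## 3 Methodology

We first describe full fine-tuning, then prove the barrier for affine adapters, and then show that tweakers overcome it. All proofs are in Appendix A.

### 3.1 Preliminary

The model contains $L$ blocks of $n$ neurons, and $N=Ln$. Row $w_i$ of $W\in\mathbb R^{N\times d}$ holds all parameters of neuron $i$, which lies in block $\ell_i$. Block $\ell$ maps its input $x$ to $\frac1N\sum_{\ell_i=\ell}\Phi(x;w_i)$. The rest of the model and the loss are arbitrary differentiable maps. We study the update of $W$.

For a training example, let $x_\ell$ be the input of block $\ell$, and let $g_\ell$ be the negative gradient of the loss with respect to its output. We assume that a neuron acts through $q$ inner products:
$$\langle g_\ell,\Phi(x_\ell;w)\rangle=\psi(U_\ell^\top w),\qquad U_\ell=U(x_\ell,g_\ell)\in\mathbb R^{d\times q}.\tag{1}$$
The function $\psi:\mathbb R^q\to\mathbb R$ is fixed and *elementary*. This means that it is built from coordinates and constants by finitely many sums, products and compositions with univariate functions, each real analytic on an open interval containing the range of its argument.

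For an MLP neuron, $w=(w^{\rm in},w^{\rm out})$ and $\Phi=w^{\rm out}\phi(w^{\rm in}\cdot x)$. The columns of $U$ are $(x,0)$ and $(0,g)$, and $\psi(z)=\phi(z_1)z_2$. This covers tanh, GELU and SiLU. Gated neurons have $q=3$. Attention heads of fixed head dimension and context length also satisfy (1).

A **run with budget $T$** is a sequence $W^0,\dots,W^\tau$ of gradient steps with learning rates $N\eta_t\ge0$, where $\sum_t\eta_t\le T$:
$$w_i^{t+1}=w_i^t+\eta_t f_t(\ell_i,w_i^t),\qquad f_t(\ell,w)=P\,\mathbb E_t\big[U_\ell\nabla\psi(U_\ell^\top w)\big].\tag{2}$$
Here $\mathbb E_t$ is a weighted average over the batch at step $t$, and $P$ projects onto the trainable coordinates. The pre-trained weights, the batches and the number of steps are arbitrary.

Write $|\cdot|$ for the Euclidean norm and set $\|u\|_*=\max\{|u|,\max_{i,t}|u\cdot w_i^t|\}$. For a matrix, take the maximum over its columns. We assume **bounded signals**: for every example at every step,
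$$\sum_{s=1}^L\|\delta_s\|_*\le B,\qquad \delta_s=U_s-U_{s-1},\quad U_0=0.\tag{3}$$
For one block, (3) bounds the inputs, the pre-activations and their backward counterparts. In a residual network of MLP blocks, consecutive signals differ by $1/L$ times an average over neurons. Thus, if the rows and signals stay in a fixed ball, (3) holds with $B$ independent of $L$, $n$ and $d$. Rows of large norm are also allowed, since only their inner products enter (3).

We measure errors per neuron, using $\|M\|=\|M\|_F/\sqrt N$. Throughout, $0<\varepsilon\le1/2$, and $c,C$ are positive constants that depend only on $\psi$ and $B$.

All lower bounds hold already for the **test model** $\frac1N\sum_i\tanh(w_i\cdot x)$ with hinge loss and labels $y=\pm1$. Its neurons may be divided into any number of blocks that read the same input. Its output lies in $(-1,1)$, so $\psi=\tanh$, $U_\ell=yx$, and (2) becomes
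$$w\leftarrow w+\eta_t P\,\mathbb E_t[y\,h(w\cdot x)\,x],\qquad h=\operatorname{sech}^2.\tag{4}$$
Runs of the test model are always taken to satisfy (3) with $B=10$.

### 3.2 Inherent Limitation of Affine Adapters

One real number can encode any amount of information, so we count bits. A **$k$-bit adapter** is a list of $2^k$ maps from $\mathbb R^{N\times d}$ to itself, fixed before $W^0$ is known. It *reproduces a run within $\varepsilon$* if one of the maps sends $W^0$ to a matrix $\hat W$ with $\|\hat W-W^\tau\|\le\varepsilon$.

The adapter is **affine** if each map is affine in $W^0$. Its dependence on the trainable parameters is unrestricted. The class contains LoRA, VeRA, FourierFT, sparse updates, entrywise rescalings, and left or right multiplications. It also contains both ablations of Zhong et al., $W^0+\sigma(A)B$ and $W^0+W^0AB$. It does not contain adapters that compute singular vectors of $W^0$.

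**Theorem 3.1.** *Let $K\ge C$, $d\ge3K$ and $N\ge1$. There are a data set for the test model and a distribution of $W^0$ such that, for every affine adapter with at most $cNK$ bits, the following hold with probability at least $1-4e^{-cNK}$.*

*(a) Every output of the adapter is at distance at least $c/\sqrt K$ from the result of one gradient step with $\eta_0=1$.*

*(b) Let $\mathcal J(W)$ be the training loss plus $\frac12\|W-W^0\|^2$. Every output $\hat W$ satisfies $\mathcal J(\hat W)\ge\min\mathcal J+c/K$.*

*On the same instances, a one-hidden-layer ReLU tweaker with $4K$ hidden units attains $\min\mathcal J$ exactly.*

Taking $K\asymp\varepsilon^{-2}$ gives the bound of $\Omega(N/\varepsilon^2)$ bits. Part (b) shows that the barrier also applies to the best attainable regularized training objective.

### 3.3 Weight-aware Neural Tweakers Shared Across Blocks

Let $\sigma$ be the ReLU unless stated otherwise. A **hidden unit** is a map
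$$H(\ell,w)=\mathbf 1[\ell\ge s]\,\sigma(a\cdot w+b)\,v,\qquad a,v\in\mathbb R^d,\quad b\in\mathbb R,\quad s\in\{1,\dots,L\}.$$
It has $2d+2$ parameters and is used by every block from $s$ onward.

A **shallow tweaker** replaces each row $w_i$ by $w_i+\sum_{j\le r}H_j(\ell_i,w_i)$. For one block this is the PEANuT map with biases,
$$W^0\mapsto W^0+\sigma(W^0\Theta_1+\mathbf 1b^\top)\Theta_2,$$
applied to rows that contain whole neurons. A **deep tweaker** is a composition of shallow ones. The **size** of a tweaker is its total number of hidden units, so deep and shallow tweakers of equal size have equally many parameters.

### 3.4 Theoretical Analysis

We begin with deep tweakers.

**Theorem 3.2.** *Every run with budget $T$ that satisfies (3) is reproduced within $\varepsilon$ by a deep tweaker of size at most $Ce^{CT}\varepsilon^{-2}$.*

The size does not depend on $L$, $n$, $d$, the number of steps or the number of examples. If the loss is Lipschitz in $\|\cdot\|$, the tweaker matches the loss of full fine-tuning up to $O(\varepsilon)$. The next result shows that no other way of reading the weights is more economical.

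**Proposition 3.3.** *Consider the test model and arbitrary adapters.*

*(a) Let $T\le1$, $\varepsilon\le T/10$ and $\min(N,d)\ge T^2/\varepsilon^2$. For some $W^0$, reproducing all runs from $W^0$ with budget $T$ within $\varepsilon$ takes at least $c\,dT^2/\varepsilon^2$ bits. One of these runs requires tweakers of size at least $cT^2/\varepsilon^2$.*

*(b) For each $T\ge C$ there is a $W^0$, with $d\le e^{CT}$, for which reproducing all runs with budget $T$ within $1/5$ takes at least $d\,e^{cT}$ bits.*

Thus both the factor $\varepsilon^{-2}$ and the exponential dependence on $T$ are necessary.

We now turn to one hidden layer, the default architecture of PEANuT. A run composes arbitrarily many nonlinear steps in high dimension. Nevertheless, it can be flattened at polynomial cost.

**Theorem 3.4.** *Every run with budget $T$ that satisfies (3) is reproduced within $\varepsilon$ by a shallow tweaker of size at most*
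$$\varepsilon^{-e^{C(T+1)}}.$$
*If $T\le c$, size $\lceil CT^2/\varepsilon^2\rceil$ suffices.*

The exponent must grow exponentially with $T$, whichever Lipschitz activation the tweaker uses.

**Theorem 3.5.** *Let $\sigma$ be any Lipschitz function and let $T\ge C$. There is $p\ge e^{cT}$ with the following property. For every sufficiently small $\varepsilon$, the test model has a run with budget $T$, $L=1$ and $d\le e^{CT}\log(1/\varepsilon)$ such that every shallow tweaker reproducing it within $\varepsilon$ has either size greater than $\varepsilon^{-p}$ or a parameter of magnitude greater than $\exp(\varepsilon^{-p})$.*

The second alternative accounts for Kronecker-type constructions with the sine activation. They can reduce the number of hidden units only by using numbers with more than $\varepsilon^{-p}$ binary digits.

## 4 Complexity Analysis

**Space complexity.** The tweaker constructed for Theorem 3.2 has $|a_j|,|b_j|\le1$ and $\sum_j|v_j|\le CT$. Suppose the pre-trained rows have norm at most $R$, with $R\ge1$. All intermediate rows then have norm at most $2Re^{CT}$, and any composition of layers is $e^{CT}$-Lipschitz. Rounding each $a_j,b_j,v_j$ toward zero within distance $\delta$ changes the output by at most $Cr\delta Re^{CT}$, where $r$ is the size. Hence $O(T+\log(dRL/\varepsilon))$ bits per parameter suffice.

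For LoRA, substitute $U_\ell=\sum_{s\le\ell}\delta_s$ for the first factor $U_\ell$ in (2). This writes $W^\tau-W^0$ as a sum of rank-one matrices of total nuclear norm at most $CT\sqrt N$. Truncation to rank $r$ leaves error at most $CT/\sqrt r$, so $O((N+d)\lceil T^2/\varepsilon^2\rceil)$ numbers of logarithmic precision suffice.

For fixed $T\ge1$, small $\varepsilon$ and $N\ge d\ge\varepsilon^{-2}$, the worst-case costs are therefore as follows.

| Adapter class | Optimal number of bits | Attained by |
|---|---|---|
| Independent of $W^0$, or affine in $W^0$ | $\tilde\Theta(Ln/\varepsilon^2)$ | LoRA on the stacked matrix $W$ |
| Arbitrary function of $W^0$ | $\tilde\Theta(d/\varepsilon^2)$ | One deep tweaker |

**Computational complexity.** Applying a tweaker of size $r$ takes $O(Ndr)$ operations, the same as forming a rank-$r$ LoRA update. The result can be merged into the model once.

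## 5 Conclusion

Under bounded signals, the full fine-tuning update of all blocks is a small neural network of the pre-trained rows. Adapters affine in the weights cannot exploit this, while deep tweakers exploit it optimally. Shallow tweakers are optimal for short runs, and their exponent grows exponentially with the training time.

These results concern representation. They do not assert that gradient descent on the tweaker's parameters finds our constructions. They cover plain and stochastic gradient descent with analytic neurons, and the lower bounds are worst-case. For attention, the constants depend on the head dimension and the context length.

## Appendix A: Details of Theoretical Results

### A.1 Proof of Theorem 3.1

One gradient step can multiply two pre-trained coordinates, and an affine map cannot predict many such products.

**The product step.** Suppose each row has coordinates $\xi_a,\xi'_b\in[-2,2]$, with basis vectors $e_a,e'_b$, and some *scratch* coordinates that are initially zero. Let $u$ be a unit vector in the scratch coordinates. Put the two examples
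$$(e_a-e'_b+u,\,+1),\qquad(e_a+e'_b+u,\,-1)$$
in the first batch, each with weight $\alpha/2$. By (4), they add
$$\tfrac12\eta_0\alpha\,[h(\xi_a-\xi'_b)-h(\xi_a+\xi'_b)]\,u\tag{5}$$
to the scratch coordinates. When $\xi_a,\xi'_b=\pm1$, the bracket equals $\kappa\xi_a\xi'_b$, where $\kappa=\tanh^2 2\in(0.92,0.93)$. Exchanging the labels changes the sign.

In all runs below, $\eta_0\le1$, the coordinates $\xi_a,\xi'_b$ stay in $[-3,3]$, and the scratch part has norm at most $2$. So these examples satisfy (3) with $B=10$.

**Part (a).** Take independent rows $(\xi,\xi',0)$ with $\xi,\xi'$ independent and uniform in $\{\pm1\}^K$. Use the $K$ pairs of examples with $a=b=j$, $\alpha=1/K$ and distinct scratch basis vectors $u_j$. After the step, these scratch columns equal $\frac{\kappa}{2K}Z$, where $Z_{ij}=\xi_{ij}\xi'_{ij}$.

Let $m=NK$, and collect all entries into $X=(\xi,\xi',Z)\in\mathbb R^{3m}$. This vector is centered and has identity covariance. It consists of $m$ independent triples, each in a set of diameter $\sqrt8$.

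Fix one affine map of the adapter. Its prediction of $Z$ is an affine function $A(\xi,\xi')$, whose graph has codimension $m$. Let $\rho(X)$ be the distance from $X$ to that graph. Then $\rho$ is convex and $1$-Lipschitz, $\mathbb E\rho^2\ge m$, and $\rho\le|Z-A(\xi,\xi')|$.

Talagrand's inequality (Talagrand, 1995; see Meckes, 2004, for vector blocks) states that a convex $1$-Lipschitz function of independent blocks of diameter at most $\Delta$ deviates from its median by at least $t$ with probability at most $4e^{-t^2/(4\Delta^2)}$. It follows that the median of $\rho$ is at least $\sqrt m-12$, and that $\Pr(\rho\le\sqrt m/2)\le4e^{-m/512}$ for large $K$. By a union bound over the $2^k$ maps, with the stated probability all outputs satisfy
$$\|\hat W-W^1\|\ge\frac{\kappa}{2K\sqrt N}\cdot\frac{\sqrt m}{2}=\frac{\kappa}{4\sqrt K}.$$

**Part (b).** The loss is the average over rows of $\mathcal L_1(w)=1-\mathbb E_0[y\tanh(w\cdot x)]$. Different pairs of examples use disjoint coordinates, so $|\nabla\mathcal L_1|\le\sqrt{3/K}$ and $\|\nabla^2\mathcal L_1\|_{\rm op}\le3/K$. For $K\ge6$, $\mathcal J$ is therefore $\frac12$-strongly convex in $\|\cdot\|$.

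Its minimizer satisfies $w_i^*=w_i^0-\nabla\mathcal L_1(w_i^*)$, which gives $\|W^*-W^1\|\le(3/K)^{3/2}$. By (a),
$$\mathcal J(\hat W)-\mathcal J(W^*)\ge\tfrac14\|\hat W-W^*\|^2\ge c/K.$$

Finally, the minimization separates over $j$. So $w^*-w^0$ is a sum of $K$ vectors, the $j$th depending only on $(\xi_j,\xi'_j)$. The four ReLUs $\sigma(\pm\xi_j\pm\xi'_j-1)$ are the indicators of the four values of this pair. Hence $4K$ hidden units give $W^*$ exactly. ∎

### A.2 Proof of Theorem 3.2

We show that each gradient, over all blocks at once, is the mean of one bounded random hidden unit. We then sample these units.

Let $\Omega$ be the product of $\{1,\dots,L\}$ and the convex hull of all $w_i^t$. On $\Omega$ we have $|u\cdot w|\le\|u\|_*$. For a scalar or vector function $f$ on $\Omega$, define
$$\|f\|_{\mathcal A}=\inf\Big\{\int(1+\|u\|_*)^2\,d|\nu|\ :\ f(\ell,w)=\int\mathbf 1[\ell\ge s]\,e^{iu\cdot w}\,d\nu(s,u)\ \text{ on }\Omega\Big\},$$
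where $\nu$ is a complex scalar or vector measure. This norm dominates the supremum norm and is subadditive under series and integrals. It is also submultiplicative, including for inner products, because frequencies add and $\mathbf 1[\ell\ge s]\mathbf 1[\ell\ge s']=\mathbf 1[\ell\ge\max(s,s')]$.

**Lemma A.1.** *We have $\|u\cdot w\|_{\mathcal A}\le C\|u\|_*$. Under (3), each column of $U_\ell$ has $\mathcal A$-norm at most $B$, and for smooth $\varphi$,*
$$\|\varphi(U_\ell^\top w)\|_{\mathcal A}\le C\|\varphi\|_{C^{q+4}([-B-1,B+1]^q)}.$$
*In particular, $\|f_t\|_{\mathcal A}\le C$.*

*Proof.* First take a single matrix $U$ with $\|U\|_*\le B$. Multiply $\varphi$ by a cutoff equal to one on $[-B,B]^q$ and apply Fourier inversion. The frequencies are $U\zeta$, with $\|U\zeta\|_*\le B\|\zeta\|_1$. Thus $\|\varphi(U^\top w)\|_{\mathcal A}\le C\|\varphi\|_{C^{q+3}}$. Taking $\varphi$ linear and rescaling proves the first claim.

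The second claim follows from $U_\ell=\sum_s\mathbf 1[\ell\ge s]\delta_s$. For the third, write
$$\varphi(U_\ell^\top w)=\varphi(0)+\sum_s\mathbf 1[\ell\ge s]\int_0^1\nabla\varphi\big((U_{s-1}+\theta\delta_s)^\top w\big)\cdot\delta_s^\top w\,d\theta.$$
The $s$th term has norm at most $C\|\varphi\|_{C^{q+4}}\|\delta_s\|_*$. Sum using (3). ∎

**Lemma A.2.** *Let $f:\Omega\to\mathbb R^d$ satisfy $\|f\|_{\mathcal A}\le M$. Then $f=\mathbb EH$ on $\Omega$ for a random hidden unit with $\|a\|_*\le1$, $|b|\le1$ and $|v|\le4M$. Consequently, some sum of $r$ hidden units approximates $f$ on the pre-trained rows with error at most $8M/\sqrt r$.*

*Proof.* For $|z|\le1$ and $\rho\ge0$, Taylor's formula gives
$$e^{i\rho z}=e^{-i\rho}\sigma(1)+i\rho e^{-i\rho}\sigma(z+1)-\rho^2\int_{-1}^1\sigma(z-b)e^{i\rho b}\,db.$$
The coefficients have total mass at most $2(1+\rho)^2$. Take a representation of $f$ of weighted mass at most $2M$. Write each frequency as $u=\rho a$ with $\|a\|_*=1$, and substitute $z=a\cdot w$. Taking real parts and normalizing gives $H$. Since $|H|\le8M$ on $\Omega$, the average of $r$ independent copies has mean squared error at most $64M^2/r$. ∎

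**Proof of the theorem.** Let $H_t$ be the random unit for $f_t$. Its mean is $C$-Lipschitz in $w$ on all of $\mathbb R^d$ and equals $f_t$ on $\Omega$. Fix $m\ge1$. Let layer $t$ of the tweaker consist of a Poisson number of independent copies of $H_t/m$, the number having mean $m\eta_t$. Different layers are independent, and empty layers are dropped.

Fix a row $i$, and let $\hat w^t$ be its value after $t$ layers. Given $\hat w^t$, the next increment has mean $\eta_t\mathbb EH_t(\ell_i,\hat w^t)$ and variance
$$\frac{\eta_t}{m}\,\mathbb E|H_t(\ell_i,\hat w^t)|^2\le\frac{C\eta_t}{m}\big(1+|\hat w^t-w_i^t|^2\big).$$
So $e_t=\mathbb E|\hat w^t-w_i^t|^2$ satisfies $e_0=0$ and
$$e_{t+1}\le(1+C\eta_t)^2e_t+\frac{C\eta_t}{m}(1+e_t).$$
This gives $e_\tau\le CTe^{CT}/m$ for every row. The expected size is at most $mT$. By Markov's inequality, some realization has size at most $3mT$ and squared error at most $3CTe^{CT}/m$. Take $m=\max(1,3CTe^{CT}\varepsilon^{-2})$. Each output vector has norm at most $C/m$, so $\sum_j|v_j|\le CT$ as well. ∎

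### A.3 Proof of Proposition 3.3

We construct many runs whose endpoints are far apart. We use the Gilbert–Varshamov bound: $\{\pm1\}^m$ contains $2^{cm}$ points that pairwise differ in at least $m/4$ coordinates.

**Part (a).** Let $K$ be the largest power of two not exceeding $T^2/(100\varepsilon^2)$. Form $\Xi\in\{\pm1\}^{N\times K}$ by repeating the rows of a Hadamard matrix cyclically, so that $\Xi^\top\Xi\succeq(N/2)I$. Take the rows $(\Xi_i,\mathbf 1,0)$, with $d-2K\ge d/2$ scratch coordinates.

Apply the product step with $\eta_0=T$, $a=b=j$, $\alpha=1/K$ and arbitrary unit vectors $u_j$. The scratch columns become $\frac{\kappa T}{2K}\Xi V$, where $V$ has rows $u_j$. Normalized sign vectors give $2^{cKd}$ choices of $V$ with $\|V-V'\|_F^2\ge K$. The corresponding endpoints are at least $\kappa T/\sqrt{8K}>2\varepsilon$ apart, so each needs its own map.

If the $u_j$ are orthonormal, the scratch update has $K$ singular values of at least $\frac{\kappa T}{2K}\sqrt{N/2}$. A tweaker of size $r$ produces an update of rank at most $r$. If $r\le K/2$, its error is at least $\kappa T/(4\sqrt K)>\varepsilon$.

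**The amplifying step.** Add a frozen bias coordinate equal to $1$, and let $z$ be a scratch coordinate. Examples with inputs $e_z+b\,e_{\rm bias}$, for $b\in\{\pm1,\pm2\}$, add to $z$ any linear combination of the functions $h(z+b)$. The step size is the sum of the absolute values of the coefficients. The identity
$$h(z-b)-h(z+b)=\frac{4\sinh 2z\,\sinh 2b}{(\cosh 2z+\cosh 2b)^2}$$
shows that, for small $c_0>0$, one step of size at most $1$ replaces $z$ by
$$G(z)=z+c_0\sinh 2z\left[\Big(\frac{\cosh2+\cosh2}{\cosh2z+\cosh2}\Big)^2-\Big(\frac{\cosh2+\cosh4}{\cosh2z+\cosh4}\Big)^2\right].$$
The bracket is positive for $|z|<1$ and zero at $\pm1$. Fix $c_0$ so small that $|G'-1|\le1/2$. Then $G$ is odd and increasing, preserves $[-1,1]$, and has $G'(0)=\mu>1$. Also $G(z)\ge z$ on $[0,1]$ and $G(z)\ge(1+c)z$ on $[0,1/2]$. These examples satisfy (3) with $B=10$.

**Part (b).** Let $\mathsf H$ be a $D\times D$ Hadamard matrix. Take the $N=D^2$ rows $(\mathsf H_i,\mathsf H_j,0,1)$, so that $d=2D+2$. For a sign matrix $Y$, put $E=\mathsf H^\top Y\mathsf H/D^2$. Then $\mathsf HE\mathsf H^\top=Y$ and $\sum_{a,b}|E_{ab}|\le D\|E\|_F=D$.

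Use the product step on all pairs $(a,b)$, with $u=e_z$, weights $\eta_0\alpha=|E_{ab}|/D$ and the signs of $E_{ab}$. It sets $z=\kappa Y_{ij}/(2D)$ in row $(i,j)$. After $C\log D$ amplifying steps, $z=z_*Y_{ij}$ for a common $z_*\ge1/2$. We obtain $2^{cD^2}$ endpoints at pairwise distance at least $1/2$. Take for $D$ the largest power of two with $1+C\log D\le T$. ∎

### A.4 Proof of Theorem 3.4

By Lemma A.2, it suffices to approximate the update by a function of small $\mathcal A$-norm. For short runs we bound the norm directly. For long runs we express the update as the mean of a random decision tree that rarely asks many questions about the pre-trained row.

**Short runs.** Define functions on $\Omega$ by $\Delta_0=0$ and $\Delta_{t+1}=\Delta_t+\eta_tf_t(\ell,w+\Delta_t)$. Then $\Delta_t(\ell_i,w_i^0)=w_i^t-w_i^0$. For $\varphi=\partial_j\psi$, expand
$$\varphi\big(U_\ell^\top(w+\Delta)\big)=\sum_{\alpha\in\mathbb N^q}\frac{\partial^\alpha\varphi(U_\ell^\top w)}{\alpha!}\,(U_\ell^\top\Delta)^\alpha.$$
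By Cauchy's estimates and Lemma A.1, the term of index $\alpha$ has norm at most $C^{|\alpha|+1}\|\Delta\|_{\mathcal A}^{|\alpha|}$. So there are constants $c_1,C_1$ such that $\|\Delta\|_{\mathcal A}\le c_1$ implies $\|f_t(\ell,w+\Delta)\|_{\mathcal A}\le C_1$. For $T\le c_1/C_1$, induction gives $\|\Delta_\tau\|_{\mathcal A}\le C_1T$. Lemma A.2 proves the second claim of the theorem.

**Long runs, Step 1: simulating coins.** A *coin* is a random sign. Call a count $J$ *light* if $\mathbb Ee^{cJ}\le C$, uniformly over the inputs considered. We use the following result.

> **Theorem** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). Let $I\subset(-1,1)$ be a closed interval and let $\phi:I\to(-1,1)$ be real analytic. There is an algorithm which, given independent coins of unknown mean $z\in I$, outputs a coin of mean exactly $\phi(z)$. The number of coins it uses has exponential tails, uniformly on $I$.

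We also need a rule for composing routines. Suppose a routine adaptively makes a light number $J$ of calls to independent runs of subroutines. Each call returns either a deterministic answer or a coin with mean in $[-3/4,3/4]$. Its cost $Q\ge0$ satisfies $\mathbb Ee^{\theta Q}\le1+a$.

Each possible answer has probability at least $1/8$, so $\mathbb E[e^{\theta Q}\mid\text{answer}]\le1+8a$. Given the routine's own random choices and all the answers, the costs are independent. By Jensen's inequality, the total cost therefore satisfies
$$\mathbb Ee^{\theta Q_{\rm total}}\le\mathbb E(1+8a)^J\le1+Ca\qquad\text{for }a\le c.\tag{6}$$
In particular, a fixed number of nested routines with light counts has a light total count.

Now let $\varphi$ be elementary and $z\in[-B,B]^q$. From a light number of coins with means $z_j/(2B)$, we can produce a coin with mean $\varphi(z)/M_\varphi\in[-1/2,1/2]$, for some constant $M_\varphi$. This follows by induction on the formula for $\varphi$. Sums are obtained by mixing coins, products by multiplying independent coins, and compositions by the theorem above. Partial derivatives of elementary functions are elementary, so this applies to each $\partial_j\psi$.

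**Step 2: simulating a gradient.** Fix a row $i$. For $\|u\|_*\le1$, a *$(u,t)$-coin* is a coin of mean $u\cdot w_i^t/2$. Our routines know the signals of the run, but not $i$. They learn about the row only through two kinds of *query*: asking whether $\ell_i\ge s$, and tossing a $(u,0)$-coin.

Draw an example from batch $t$. To *sample column $j$*, choose $s$ with probability $\|\delta_s\|_*/B$ and ask whether $\ell_i\ge s$. If so, let $X$ be column $j$ of $\delta_s/\|\delta_s\|_*$. Otherwise, or if no $s$ was chosen, let $X=0$. Then $\|X\|_*\le1$, and $\mathbb EX$ is column $j$ of $U_{\ell_i}/B$. So an $(X,t)$-coin with a fresh $X$ has mean $(U_{\ell_i}^\top w_i^t)_j/(2B)$.

Choose $j$ uniformly. By Step 1, these coins yield a coin $\zeta$ of mean $\partial_j\psi(U_{\ell_i}^\top w_i^t)/M_{\partial_j\psi}$. With an independent sample $X$ of column $j$, put
$$Y_t=qBM_{\partial_j\psi}\,\zeta\,PX.$$
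Then $\mathbb EY_t=f_t(\ell_i,w_i^t)$, and $|Y_t|\le M$ for a constant $M$. The routine uses a light number of block queries and coins at time $t$.

**Step 3: simulating the run.** Subdivide each straight segment from $w_i^t$ to $w_i^{t+1}$ into steps of size at most $1/(2M)$, in the same way for all rows. This gives points $\bar w^0,\bar w^1,\dots$ in the convex hull of the run, with
$$\bar w^{k+1}=\bar w^k+\bar\eta_k\,\mathbb EY_t,\qquad\sum_k\bar\eta_k\le T.$$
Here $w_i^t$ is one of $\bar w^0,\dots,\bar w^k$. Suppose we can simulate coins at all these points, and let $z=u\cdot\bar w^k/2$.

First form a mixture. With probability $4/5$, return a coin of mean $z$. Otherwise, draw $Y_t$ and return a coin of mean $u\cdot Y_t/M$. The mean of the mixture lies in $[-3/5,3/5]$. By the Nacu–Peres theorem we can multiply it by $5/4$. This gives an *updated coin*, of mean $z+u\cdot\mathbb EY_t/(4M)$, using a light number of block queries and earlier coins.

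To simulate a coin at $\bar w^{k+1}$, return the updated coin with probability $2M\bar\eta_k$, and otherwise return one coin of mean $z$. The resulting mean is $u\cdot\bar w^{k+1}/2$, as required.

Let $Q$ count all queries made by the full recursion. Let $a_k$ be the supremum of $\mathbb Ee^{\theta Q}-1$ over all rows, all $u$ and all points up to $\bar w^k$. Then $a_0=e^\theta-1$. As long as $a_k\le c$, inequality (6) gives
$$a_{k+1}\le(1-2M\bar\eta_k)a_k+2M\bar\eta_k\,Ca_k\le(1+C'\bar\eta_k)\,a_k.$$
Choose $\theta=e^{-C''(T+1)}$ with $C''$ large. By induction, $a_k\le e^{C'T}a_0\le c$ throughout the run.

Finally, choose $t$ with probability $\eta_t/T$ and output $TY_t$, or output $0$ if no $t$ is chosen. The output has mean $w_i^\tau-w_i^0$ and norm at most $MT$. By (6), its number of queries satisfies
$$\Pr(Q>m)\le Ce^{-\theta m}.$$

**Step 4: truncation.** Stop the routine and output $0$ if it attempts more than $m$ queries. This changes the mean by at most $CTe^{-\theta m}$ on every row.

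Fix the routine's internal randomness. It becomes a binary decision tree of depth at most $m$, the same for all rows. The probability of reaching a given leaf is a product of at most $m$ factors of the forms
$$\mathbf 1[\ell\ge s],\qquad1-\mathbf 1[\ell\ge s],\qquad\tfrac12\pm\tfrac14u\cdot w,$$
evaluated at $(\ell_i,w_i^0)$. Each factor has $\mathcal A$-norm at most $C$ by Lemma A.1, and there are at most $2^m$ leaves. Averaging over the internal randomness, the truncated mean is given by a function of $\mathcal A$-norm at most $MT(2C)^m$.

Take $m=\lceil\theta^{-1}\log(C(T+1)/\varepsilon)\rceil$, so that truncation costs at most $\varepsilon/2$. Lemma A.2, with accuracy $\varepsilon/2$, gives a shallow tweaker of size
$$\big\lceil CT^2(2C)^{2m}\varepsilon^{-2}\big\rceil\le\varepsilon^{-e^{C(T+1)}},$$
after enlarging the constant on the right. ∎

### A.5 Proof of Theorem 3.5

The run computes an inner product and amplifies it by a factor $\lambda=e^{\Theta(T)}$. The result correlates with a matrix of rank $2^D$ and flat spectrum, where $D\asymp\lambda\log(1/\varepsilon)$. A small shallow tweaker, after slight smoothing, has too low a rank to match this correlation.

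**The run.** Put
$$m=\lfloor T\rfloor-2,\qquad\lambda=\mu^m,\qquad p=\frac{\lambda}{2000},\qquad D=\Big\lfloor\frac{\lambda}{100}\log\frac1{10\varepsilon}\Big\rfloor.$$
For large $T$ we have $p\ge e^{cT}\ge1$. From now on $T$ is fixed and $\varepsilon\to0$.

Rows have the form $(\xi,\xi',z,z',1)$, with $\xi,\xi'\in[-2,2]^D$ and initially $z=z'=0$. A product step sets $z$ to
$$S=\frac1{2D}\sum_{j\le D}\big[h(\xi_j-\xi'_j)-h(\xi_j+\xi'_j)\big].$$
Then $m$ amplifying steps set $z$ to $Z=G^{\circ m}(S)\in[-1,1]$. A last step of size $1$, on the example $(\frac{\beta}{10}e_z+e_{z'},+1)$, sets $z'$ to
$$F(\xi,\xi')=h(\beta Z/10).$$
We choose $\beta\in[-1,1]$ in Step 1 and the rows in Step 4. The budget is at most $T$, and (3) holds with $B=10$. The function $F$ is $O_T(1)$-Lipschitz.

**Step 1: correlation.** Let $(\xi,\xi')$ be uniform on $\{\pm1\}^{2D}$, so that $S=\frac{\kappa}{2D}\,\xi\cdot\xi'$. Put
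$$\chi=e^{-i\frac\pi4\xi\cdot\xi'},\qquad\omega=\frac{\pi D}{2\kappa\lambda}.$$
Since $G$ is odd, $Z=\lambda S+O_T(|S|^3)$. We have $\omega\lambda S=\frac\pi4\xi\cdot\xi'$, $\ \omega\,\mathbb E|S|^3\to0$ and $\mathbb E\chi^2=0$. Hence
$$\mathbb E[\cos(\omega Z)\chi]=\tfrac12\mathbb E[1+\chi^2]+o(1)=\tfrac12+o(1).\tag{7}$$

Write $h(z)=\sum_jh_jz^j$. The partial fraction expansion $h(z)=-\sum_{k\text{ odd}}(z-i\pi k/2)^{-2}$ gives $h_j=0$ for odd $j$, and
$$|h_j|=2(j+1)\sum_{k=1,3,\dots}\Big(\frac{2}{\pi k}\Big)^{j+2}\in[2^{-j},1]\qquad\text{for even }j.$$
Let $A(\beta)=\mathbb E[F\chi]=\sum_jA_j\beta^j$, where $A_j=h_j10^{-j}\,\mathbb E[Z^j\chi]$. Let $\gamma=\max_{\beta\in[-1,1]}|A(\beta)|$.

For any $J$, the Taylor polynomial of $A$ of degree $J$ is bounded by $\gamma+10^{-J}$ on $[-1,1]$. Its Chebyshev coefficients are at most twice this bound, and the monomial coefficients of the $k$th Chebyshev polynomial are at most $3^k$ in absolute value. Therefore
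$$|A_j|\le3^{J+1}(\gamma+10^{-J})$$
for $j\le J$. The same bound holds for $j>J$, since $|A_j|\le10^{-j}$. Expanding the cosine in (7) gives
$$\tfrac14\le\sum_{j\text{ even}}\frac{(20\omega)^j}{j!}|A_j|\le e^{20\omega}\,3^{J+1}(\gamma+10^{-J}).$$
Take $J=\lceil20\omega\rceil$. The contribution of $10^{-J}$ tends to zero because $0.3e<1$. Thus, for small $\varepsilon$,
$$\gamma\ge e^{-43\omega}\ge e^{-100D/\lambda}\ge10\varepsilon.$$
Fix a $\beta$ with $|\mathbb E[F\chi]|\ge10\varepsilon$.

**Step 2: rank.** View functions on the cube as $2^D\times2^D$ matrices indexed by $\xi$ and $\xi'$. The matrix $\chi$ is the $D$th tensor power of a $2\times2$ matrix with orthogonal rows of length $\sqrt2$. So $\|\chi\|_{\rm op}=2^{D/2}$.

Suppose a matrix $M$ is within $5\varepsilon$ of $F$ in root mean square. Then $\|M\|_F\le2\cdot2^D$, and
$$5\varepsilon\le|\mathbb E[M\chi]|\le4^{-D}\sqrt{\operatorname{rank}M}\,\|M\|_F\,\|\chi\|_{\rm op}.$$
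It follows that
$$\operatorname{rank}M\ge\varepsilon^2\,2^D.\tag{8}$$

**Step 3: smoothing a tweaker.** Put $\Lambda=\varepsilon^{-p}\ge1/\varepsilon$, so that $D=O_T(\log\Lambda)$. Let $\Gamma$ be a centered Gaussian vector in $\mathbb R^{2D}$ with covariance $\Lambda^{-4}I$. Let $\mathcal P$ be the law of $\zeta+\Gamma$ given $|\Gamma|\le1$, where $\zeta$ is uniform on the cube and independent of $\Gamma$. This law is supported in $[-2,2]^{2D}$.

Consider a shallow tweaker of size at most $\Lambda$ with parameters bounded by $e^\Lambda$. Its output in coordinate $z'$, as a function of $x=(\xi,\xi')$, has the form
$$f(x)=\sum_{j\le\Lambda}\varphi_j(a_j\cdot x),\qquad|a_j|=1,\quad|\varphi_j(s)|\le e^{3\Lambda}(1+|s|).$$
We claim that $\|f-F\|_{L^2(\mathcal P)}>2\varepsilon$. Suppose otherwise, and set $M_0(\zeta)=\mathbb E_\Gamma f(\zeta+\Gamma)$.

The event $|\Gamma|>1$ has probability at most $2^De^{-\Lambda^4/4}$, while $f(\zeta+\Gamma)$ has $L^2$ norm at most $e^{4\Lambda}$. So conditioning on $|\Gamma|\le1$ changes $M_0$ by $o(\varepsilon)$. Averaging $F$ over the conditioned noise changes it by $O_T(\sqrt D\Lambda^{-2})=o(\varepsilon)$. By Jensen's inequality, $M_0$ is within $3\varepsilon$ of $F$ in root mean square on the cube.

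We have $M_0(\zeta)=\sum_j\tilde\varphi_j(a_j\cdot\zeta)$, where $\tilde\varphi_j$ is the convolution of $\varphi_j$ with a Gaussian of variance $\Lambda^{-4}$. This function is entire, and for complex $s$,
$$|\tilde\varphi_j(s)|\le e^{3\Lambda}(2+|s|)\,e^{\Lambda^4|s|^2/2}.$$
On the circle $|s|=2\sqrt{2D}$ it is at most $e^{5D\Lambda^4}$. By Cauchy's estimates, its first $\lfloor\Lambda^5\rfloor$ Taylor terms approximate it on $|s|\le\sqrt{2D}$ within
$$4\cdot2^{-\Lambda^5}e^{5D\Lambda^4}\le\varepsilon/\Lambda.$$

The argument $a_j\cdot\zeta$ is a function of $\xi$ plus a function of $\xi'$. By the binomial theorem, a polynomial of degree $k$ in this argument is a matrix of rank at most $k+1$. Summing over $j$, we obtain a matrix of rank at most $\Lambda^6$ within $4\varepsilon$ of $F$. By (8),
$$2^D\le\Lambda^8=\varepsilon^{-\lambda/250}.$$
But the choice of $D$ gives $2^D\ge\frac12(10\varepsilon)^{-\lambda/145}$. This is a contradiction for small $\varepsilon$, and the claim follows.

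**Step 4: finitely many rows.** For fixed $\varepsilon$, the functions $(f-F)^2$ arising in Step 3 are uniformly bounded and uniformly Lipschitz on the compact support of $\mathcal P$. Empirical measures approximate $\mathcal P$ uniformly over such a family. So there is a finite list of points whose averages match all these expectations within $\varepsilon^2$.

Use these points as the coordinates $(\xi,\xi')$ of the pre-trained rows. Every shallow tweaker of size at most $\Lambda$ with parameters bounded by $e^\Lambda$ then has squared error at least $3\varepsilon^2$. ∎
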